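# Optimal descriptions of minimum congruency-constrained cuts by s–t cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The congruency-constrained minimum cut problem asks for a lightest cut whose vertex labels sum to $r$ modulo $m$. It can have exponentially many optimal solutions, but Nägele and Zenklusen showed that, for constant prime $m$, these are described by polynomially many unconstrained $s$–$t$ cut instances. We ask how many instances are needed, and we determine the worst case for every constant $m\ge2$, assuming a positive optimal value. On $n$ vertices, the answer is $\Theta(n^{m-1})$ if $m$ is prime and both sides of a feasible cut have nonzero residue. It is $\Theta(n^m)$ for every $m$ if one side has residue zero, and it is exponential in the remaining case. The polynomial upper bounds extend to near-minimum cuts and come with deterministic constructions. For prime moduli, they give an exact algorithm with running time $n^{m+O(1)}$, where $n^{2m+O(1)}$ was known. The key step is to apply splitting-off only inside regions that no light cut divides evenly, which avoids losing a factor of two in the exponent.

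**Keywords** Minimum cuts · Congruency-constrained optimization · Cut counting · Splitting off

**Mathematics Subject Classification** 90C27 · 05C40 · 68Q25

## 1 Introduction

Bounds on the number of light cuts are a basic tool in Combinatorial Optimization. Karger [8] proved that a connected graph on $n$ vertices has $O(n^{\lfloor 2\kappa\rfloor})$ cuts of value at most $\kappa$ times the minimum. We look for an equally precise statement about the following problem, where $d(C):=w(\delta(C))$ and $\gamma(C):=\sum_{v\in C}\gamma(v)$.

> **Congruency-Constrained Minimum Cut (CCMC):** Given an undirected graph $G=(V,E)$ on $n$ vertices, weights $w\colon E\to\mathbb Q_{\ge0}$, labels $\gamma\colon V\to\mathbb Z_m$, and $r\in\mathbb Z_m$, find a cut attaining
> $$\mathrm{OPT}:=\min\{d(C)\mid \emptyset\ne C\subsetneq V,\ \gamma(C)=r\}.$$

CCMC contains the minimum $s$–$t$ cut problem, so it can have exponentially many optimal solutions. Nägele and Zenklusen [11] discovered that, for prime moduli, $s$–$t$ cuts are the only source of this growth.

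To state their result, we define an *$s$–$t$ instance* to be a contraction of $G$ with two distinguished vertices $s\ne t$. The contracted sets need not be connected, and their labels are added. The cuts of the instance are the sets containing $s$ but not $t$, viewed as subsets of $V$. For $\kappa\ge1$, a list of $s$–$t$ instances is a *$\kappa$-description* if the following holds: a cut of value at most $\kappa\cdot\mathrm{OPT}$ is feasible for CCMC exactly when it is a cut of some instance in the list.

For constant prime $m$, constant $\kappa$, and $\mathrm{OPT}>0$, Theorem 3 of [11] gives a randomized construction of a $\kappa$-description of polynomial size. Its proof, which was not meant to optimize the exponent, uses about $n^{\lceil 8\kappa m\rceil}$ runs of a contraction algorithm.

The size of a smallest description is thus the counterpart, for CCMC, of the number of minimum cuts. We ask how large it can be.

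### 1.1 Our results

Throughout, $m$ and $\kappa$ are constants, on which hidden factors may depend. We write $\mathrm{poly}$ for a polynomial in the input size whose degree is an absolute constant. Our main result answers the question for optimal solutions.

**Theorem 1** *Fix $m\ge2$. Among CCMC instances with modulus $m$ and $0<\mathrm{OPT}<\infty$, the worst-case size of a smallest $1$-description is*

1. *$\Theta(n^{m-1})$ if $m$ is prime and $r\notin\{0,\gamma(V)\}$,*
2. *$\Theta(n^{m})$ if $r\in\{0,\gamma(V)\}$, and*
3. *$2^{\Theta(n)}$ if $m$ is composite and $r\notin\{0,\gamma(V)\}$.*

The first case is the main one. Both polynomial bounds extend to near-minimum cuts.

**Theorem 2** *Let $p$ be prime, $\kappa\ge1$, and $h=\lfloor\kappa\max\{2,p-1\}\rfloor$. Every CCMC instance with modulus $p$, $r\notin\{0,\gamma(V)\}$, and $0<\mathrm{OPT}<\infty$ has a $\kappa$-description of size $O(n^h)$, which can be computed deterministically in time $n^h\cdot\mathrm{poly}$. Some such instances require size $\Omega(n^{(j+1)(p-1)})$, where $j=\lfloor(\kappa-1)(p-1)/p\rfloor$.*

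For odd $p$, the two exponents agree at $\kappa=1$, and their ratio tends to $1-1/p$ as $\kappa$ grows. We do not determine the exact exponent for general $\kappa$. When one side has residue zero, we can count the cuts themselves, with the exact exponent for every $\kappa$.

**Theorem 3** *Let $m\ge2$ and $\kappa\ge1$. If $r\in\{0,\gamma(V)\}$ and $0<\mathrm{OPT}<\infty$, then $G$ has $O(n^{\lfloor\kappa m\rfloor})$ cuts, feasible or not, of value at most $\kappa\cdot\mathrm{OPT}$. This bound is tight. For integral $\kappa$, it is tight even if only feasible cuts are counted.*

The constructions yield the following algorithm.

**Corollary 4** *CCMC with constant prime modulus $p$ can be solved exactly and deterministically in time $n^p\cdot\mathrm{poly}$.*

The best previous bound we are aware of is $n^{2p+O(1)}$. It is due to Nägele, Sudakov, and Zenklusen [10], whose method applies more generally to submodular functions and prime powers.

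We prove the upper bounds for partitions into a constant number $k\ge2$ of parts, with labels in a fixed finite abelian group $\Gamma$. Given $r_1,\dots,r_k\in\Gamma$ with sum $\gamma(V)$, a partition $(V_1,\dots,V_k)$ into nonempty parts is *feasible* if $\gamma(V_i)=r_i$ for all $i$. Its cost is the weight of the edges between different parts, and $\mathrm{OPT}$ is the least cost of a feasible partition. A *multiway cut instance* is a contraction of $G$ with distinct vertices $s_1,\dots,s_k$. Its solutions are its partitions with $s_i\in V_i$ for all $i$.

**Theorem 5** *Let $0<\mathrm{OPT}<\infty$ and $\kappa\ge1$, and consider one of the following settings.*

- *(A) The group $\Gamma$ has exponent $m$, and $r_1=\dots=r_{k-1}=0$. Put $e=\max\{k,m(k-1)\}$.*
- *(B) We have $\Gamma=\mathbb Z_p$ for a prime $p$, and all $r_i$ are nonzero. Put $e=(k-1)\max\{2,p-1\}$.*

*Let $h=\lfloor\kappa e\rfloor$. In setting (A), there are $O(n^h)$ partitions into at most $k$ parts of cost at most $\kappa\cdot\mathrm{OPT}$. In setting (B), there are $O(n^h)$ multiway cut instances whose solutions are all feasible and include every feasible partition of cost at most $\kappa\cdot\mathrm{OPT}$. Both lists can be computed deterministically in time $n^h\cdot\mathrm{poly}$.*

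In setting (B), every approximation guarantee for multiway cut with $k$ terminals therefore carries over to the constrained problem without loss.

### 1.2 Further discussion on related results

Padberg and Rao [12] find one minimum odd cut with $n-1$ minimum $s$–$t$ cut computations. The exponent $m-1$ in Theorem 1 can be seen as extending this count to all primes and all optimal solutions.

The closest counting results concern $k$-cuts. Gupta, Harris, Lee, and Li [7] bounded the number of $k$-cuts within a factor $\kappa$ of the minimum by $O(n^{\kappa k})$. Cong and Xu [2] improved this to $O(n^{\lfloor\kappa k\rfloor})$, which corresponds to setting (A) with the trivial group. They also prove a version with strict inequality, which we do not recover.

Their result already gives the exponent $\lfloor\kappa(m+1)\rfloor$ in Theorem 3, because among any $m$ parts of an $(m+1)$-cut, some nonempty subfamily has residue zero. Theorem 3 removes the remaining slack. For general groups, that argument depends on the Davenport constant, while our exponent depends only on the exponent of $\Gamma$. For example, for fixed $t$, setting (A) with $\Gamma=\mathbb Z_2^t$ gives $O(n^2)$ optimal solutions to the $t$-set even-cut problem of Geelen and Kapadia [5], if the optimal value is positive. Their contraction analysis gives $O(n^4)$. Bounds on $k$-cuts do not address setting (B), where the number of optimal solutions can be exponential.

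Our proof builds on several earlier ideas. From [11], we take splitting-off onto the vertices with nonzero label, and the use of many light cuts to assemble a desired residue. Passing to an unbreakable set with light boundary goes back to Kawarabayashi and Thorup [9]; see also [1]. Cong and Xu [2, Sects. 3 and 4] use chains and antichains of subtrees, as well as a recursion that either contracts a set with light boundary or charges cost to it. Our recursion has the same form. The main new ingredients are Lemma 11, which charges almost the full local connectivity for each factor of $n$, and Theorem 9, which derives the required connectivity from the congruency constraint.

### 1.3 Organization of the paper

Section 2 presents the recursion and derives Theorem 5 from three statements. Two of them concern regions and are proved in Sect. 3. The third uses the congruency constraint and is proved in Sect. 4. Section 5 treats odd cuts and gives the lower bounds, completing the proofs of Theorems 1 to 3.

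## 2 An overview of our approach

Consider a star with unit weights whose center has label zero. It has $O(n^\ell)$ cuts of value $\ell$. Splitting off the center may produce a cycle with weights $1/2$. This cycle has the same pairwise connectivities, but it has $\Theta(n^{2\ell})$ cuts of value $\ell$. What was lost is the fact that every light cut of the star has few leaves on one side. We therefore first find a region of the original graph with this property, and only then split off inside it.

A *coloring* is a map $\chi\colon V\to[k]$, and its cost is the weight of the bichromatic edges. For $S\subseteq V$, we write $w_S(\chi)$ for the cost within $G[S]$, and $d_S$ for the cut function of $G[S]$.

In setting (B), a vertex set $X$ is *neutral* if $\gamma(X)=0$. In setting (A), no set is called neutral. A vertex $v$ is a *terminal* if $\{v\}$ is not neutral.

**Definition 6** (Template) A *template* on a vertex set $U$ consists of disjoint neutral subsets of $U$, called *blocks*, and a coloring of the remaining vertices of $U$. It *covers* the colorings of $U$ that extend this partial coloring and are constant on each block.

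In setting (A), a template covers a single coloring. In setting (B), the residue of each color class is the same for all covered colorings.

For $\mu>0$, call two vertices of a graph equivalent if no cut of value less than $\mu$ separates them. The equivalence classes are the *$\mu$-classes* of the graph.

**Definition 7** (Tameness) The labeled graph $G$ is *$(\mu,B,N)$-tame* if, for every contraction $G'$ of $G$ and every $S\subseteq V(G')$ with $d(S)\le B$, at most $N$ of the $\mu$-classes of $G'[S]$ are not neutral.

The next two theorems separate the graph-theoretic part of the argument from the arithmetic part.

**Theorem 8** *Fix integers $h\ge0$ and $N\ge1$ and rationals $0<\lambda<\mu$, and let $\tau=(h+1)\lambda$. There is a deterministic algorithm with running time $n^h\cdot\mathrm{poly}$ that either aborts or returns $O(n^h)$ templates covering all colorings of cost less than $\tau$. It does not abort if $G$ is $(\mu,2\tau(h+1),N)$-tame.*

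**Theorem 9** *In setting (A) or (B), suppose that every feasible partition has cost at least $1$. For all $0<\mu<1/e$ and $B\ge0$, the graph $G$ is $(\mu,B,N)$-tame for some $N$ that depends only on $\Gamma$, $k$, $\mu$, and $B$.*

With the parameters of Theorem 8, put $a=2N$ and $b=10ka^4$. A vertex set $S$ is a *region* if it contains at least $a$ terminals and every coloring of $S$ of cost at most $\tau$ gives one color to all but fewer than $b$ of these terminals.

**Lemma 10** *If $U$ contains at least $a$ terminals, then a region $S\subseteq U$ with $d_U(S)\le2\tau$ can be found in time $\mathrm{poly}$.*

Let $\mathcal K(S)$ be the partition of the terminals in $S$ induced by the $\mu$-classes of $G[S]$. Each member has the same residue as the class containing it.

**Lemma 11** *Let $S$ be a region with $q$ terminals such that at most $N$ members of $\mathcal K(S)$ are not neutral, and let $1\le i\le h$. In time $q^i\cdot\mathrm{poly}$, one can compute $O(q^i)$ templates on $S$ that cover all colorings of $S$ of cost less than $(i+1)\lambda$.*

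These lemmas lead to the following procedure.

> **Algorithm 1:** $\mathrm{Cover}(G',U,j)$
>
> **Input:** A contraction $G'$ of $G$, an integer $0\le j\le h$, and $U\subseteq V(G')$ with $d(U)\le2\tau(h-j)$.
>
> 1. If $U$ has fewer than $a$ terminals, return one template for each coloring of these terminals, with all other vertices as singleton blocks.
> 2. Find a region $S\subseteq U$ of $G'$ by Lemma 10. Abort if more than $N$ members of $\mathcal K(S)$ are not neutral.
> 3. Contract each member of $\mathcal K(S)$, and call Cover on the image of $U$ with the same $j$. Undo the contractions in the resulting templates.
> 4. For $i=1,\dots,j$, combine each template that Lemma 11 gives for $S$ and $i$ with each template of $\mathrm{Cover}(G',U\setminus S,j-i)$.
> 5. Return the templates from steps 3 and 4.

**Proof of Theorem 8** We run $\mathrm{Cover}(G,V,h)$. In every call, both $d(S)$ and $d(U\setminus S)$ are at most
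$$d(U)+d_U(S)\le2\tau(h-j+1).$$
Hence all recursive calls satisfy the input condition, and tameness prevents an abort.

Assume that no abort occurs. We show by induction on the recursion that each call covers all colorings $\chi$ of $U$ with $w_U(\chi)<(j+1)\lambda$. This is clear in step 1. If $\chi$ is constant on every member of $\mathcal K(S)$, then it is covered in step 3. Otherwise, a color class separates two vertices of one $\mu$-class, so $w_S(\chi)\ge\mu>\lambda$. Thus $i:=\lfloor w_S(\chi)/\lambda\rfloor$ lies in $\{1,\dots,j\}$, and
$$w_S(\chi)<(i+1)\lambda,\qquad w_{U\setminus S}(\chi)<(j-i+1)\lambda .$$
Hence $\chi$ is covered in step 4.

Next, we show by induction on $j$ that a call returns $O(n^j)$ templates. Follow the sequence of calls made in step 3, and let $q_1,q_2,\dots$ be the numbers of terminals in their regions. The $\ell$-th round of contractions reduces the number of terminals by at least $q_\ell-N\ge q_\ell/2$. Therefore $\sum_\ell q_\ell\le2n$, and the number of templates is at most
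$$k^a+\sum_\ell\sum_{i=1}^jO\big(q_\ell^{\,i}\,n^{j-i}\big)=O(n^j).$$

This sequence contains at most $n$ calls that reach step 4. The time $t_j$ for a call with parameter $j$ thus satisfies $t_j\le n^j\cdot\mathrm{poly}+n\sum_{i=1}^jt_{j-i}$. It follows that $t_h\le n^h\cdot\mathrm{poly}$. ∎

**Proof of Theorem 5** As $h+1>\kappa e$, we can fix rationals $\lambda$, $\mu$, and $\rho>1$ with
$$\frac{\kappa\rho}{h+1}<\lambda<\mu<\frac1e .$$
Let $\tau=(h+1)\lambda$, and take $N$ from Theorem 9 with $B=2\tau(h+1)$.

Let $w_{\min}$ be the least positive edge weight. For each of the polynomially many values $\alpha=\rho^iw_{\min}\le w(E)$ with $i\in\mathbb Z_{\ge0}$, apply Theorem 8 to the weights $w/\alpha$. One of these values satisfies $\alpha\le\mathrm{OPT}<\rho\alpha$. For this value there is no abort, by Theorem 9, and $\tau\alpha>\kappa\cdot\mathrm{OPT}$. Consequently, the largest value without an abort gives $O(n^h)$ templates covering all colorings of cost at most $\kappa\cdot\mathrm{OPT}$.

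In setting (A), these templates are colorings. We read off $\mathrm{OPT}$ from them and discard those that are too expensive.

In setting (B), we keep the templates in which, for every $i$, the vertices precolored $i$ have residue $r_i$. These sets are nonempty because $r_i\ne0$. We contract them to $s_1,\dots,s_k$, and we contract each block. The solutions of the resulting instance are exactly the colorings covered by the template, and all of them are feasible. The discarded templates cover no feasible partition. ∎

Taking $k=2$ proves the upper bounds in Theorems 2 and 3. If $r=\gamma(V)$, we first pass to complements.

**Proof of Corollary 4** Dynamic programming over the vertices decides feasibility. Dynamic programming over the components formed by the edges of positive weight finds a solution of value zero if one exists. Otherwise, apply Theorem 5 with $k=2$ and $\kappa=1$, so that $h\le p$. Return the best feasible listed cut in setting (A), and the best minimum $s$–$t$ cut of a listed instance in setting (B). ∎

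## 3 Regions and splitting-off

We use the following form of splitting-off, as stated in [11, Theorem 18].

**Theorem 12** (Frank [4]) *Given a weighted graph $G$ and $Q\subseteq V(G)$, one can compute in polynomial time a weighted graph $H$ on $Q$ such that any two vertices of $Q$ have the same minimum separating cut value in $H$ as in $G$, and $d_H(C\cap Q)\le d(C)$ for all $C\subseteq V(G)$. Here $d_H$ is the cut function of $H$.*

The cost of a coloring is half the sum of the cut values of its color classes. Hence restricting a coloring from $G$ to $H$ does not increase its cost.

We also use the *$\mu$-class tree* of a graph, obtained from a Gomory–Hu tree [6] by contracting all edges of weight at least $\mu$. Its nodes are the $\mu$-classes, and removing any of its edges defines a cut of value less than $\mu$.

### 3.1 Proof of Lemma 11

Let $Q$ be the set of terminals in $S$, and write $\mathcal K=\mathcal K(S)$. Apply Theorem 12 to $G[S]$ and $Q$, and merge parallel edges in the resulting graph $H$. Every cut of $H$ that separates two vertices in the same member of $\mathcal K$ has value at least $\mu$. Call an edge of $H$ *heavy* if its weight exceeds
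$$\eta:=(\mu-\lambda)/b^2 .$$

Let $\chi$ be a coloring of $S$ of cost less than $(i+1)\lambda\le\tau$. Since $S$ is a region, there is a *main color* such that the set $Z$ of terminals with other colors has size less than $b$. The heavy edges with both ends in $Z$ divide $Z$ into connected components, which we call *clusters*. A member of $\mathcal K$ is *split* if $\chi$ is not constant on it. A cluster is *active* if it meets a split member.

We first show that at most $i$ clusters are active. Let $Y$ be an active cluster, let $z\in Y$ lie in a split member $K$, and put
$$X=\{v\in Y\mid\chi(v)=\chi(z)\}.$$
The set $X$ contains $z$ but not all of $K$, so $d_H(X)\ge\mu$. There are fewer than $b^2$ edges from $X$ to $Z\setminus Y$. None of them is heavy, so their total weight is at most $\mu-\lambda$. Every other edge leaving $X$ ends in $Y\setminus X$ or in $Q\setminus Z$, and is therefore bichromatic.

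We have thus found bichromatic edges of total weight at least $\lambda$ that meet $Y$ and no other cluster. These edge sets are disjoint for different clusters. The cost of $\chi$ in $H$ is less than $(i+1)\lambda$, so at most $i$ clusters are active.

We next show that all clusters come from a list of $O(q)$ candidates that does not depend on $\chi$. All edges between $Z$ and $Q\setminus Z$ are bichromatic. Hence each vertex of $Z$ is incident to at most $\Delta:=b+\tau/\eta$ heavy edges. Let $F$ be the graph of heavy edges, restricted to the vertices incident to at most $\Delta$ of them. Every cluster is a connected set of fewer than $b$ vertices in $F$. Such a set is the vertex set of a walk with fewer than $2b$ steps. There are therefore at most $q\Delta^{2b}=O(q)$ candidates, and we can list them.

Finally, let $W$ be the set of vertices of $Z$ that lie in split members. It is contained in the union of the active clusters, so there are $O(q^i)$ possibilities for $W$. The split members are exactly the members that meet $W$, and their vertices outside $W$ have the main color.

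For each possibility for $W$, we enumerate the main color, the colors on $W$, and one color for each non-neutral member of $\mathcal K$ disjoint from $W$. This gives at most $k^{1+b+N}$ choices. As blocks, we take the neutral members disjoint from $W$ and the singletons in $S\setminus Q$. One of the resulting $O(q^i)$ templates covers $\chi$. ∎

### 3.2 Proof of Lemma 10

Call a cut of $G[S]$ *balanced* if it has value at most $\tau$ and at least $a$ terminals on each side. We start with $S=U$ and maintain $d_U(S)\le2\tau$. If we find a balanced cut $A$, then
$$d_U(A)+d_U(S\setminus A)=d_U(S)+2d_S(A)\le4\tau .$$
We can thus replace $S$ by one of the two sides. This happens at most $n$ times.

Below, we give a search that finds a balanced cut whenever $G[S]$ has a cut $C$ of value at most $\tau$ with at least $10a^4$ terminals on each side. When this search fails, $S$ is a region. Indeed, in a coloring of cost at most $\tau$, each color class has cut value at most $\tau$. So either some color misses fewer than $10a^4$ terminals, or every color has fewer than $10a^4$ terminals. In the latter case, $S$ has fewer than $b$ terminals in total.

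For the search, put $\theta=\tau/a$ and compute the $\theta$-class tree of $G[S]$.

*Case 1: At least $2a^2$ classes contain terminals.* If a tree edge has at least $a$ terminals on both sides, it defines a balanced cut. Otherwise, orient each edge toward its side with at least $a$ terminals, and take a sink. Each branch at the sink has fewer than $a$ terminals, while the branches together have at least $2a^2-1$. Hence at least $2a$ branches contain terminals. The union of $a$ of them has cut value less than $a\theta=\tau$ and is balanced.

*Case 2: Fewer than $2a^2$ classes contain terminals.* For each class whose terminal set $K$ has size at least $a$, apply Theorem 12 to $G[S]$ and $K$. All cuts of the resulting graph have value at least $\theta$. By the Tutte–Nash-Williams theorem, this graph has a fractional packing of spanning trees of total value $\theta/2$, with the edge weights as capacities. Such a packing with polynomially many trees can be computed in polynomial time [14, Chap. 51].

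List the vertices of each tree in depth-first preorder, and call any $a$ consecutive vertices a *window*. For every pair of disjoint windows, possibly from different classes, compute a minimum cut of $G[S]$ separating them. If its value is at most $\tau$, it is balanced.

To see that this succeeds, let $C$ be as above. Some $K$ satisfies $|C\cap K|\ge5a^2$. By averaging, some tree in the packing for $K$ has at most $2\tau/\theta=2a$ edges crossing $C\cap K$. A depth-first traversal uses each edge twice, so membership in $C$ changes at most $4a$ times along the preorder. Since $5a^2\ge(4a+1)a$, the set $C$ contains a window. The same holds for $S\setminus C$, and the minimum cut between these two windows has value at most $\tau$. ∎

## 4 Tameness from congruency constraints

A large class tree contains many disjoint subtrees or many nested ones. We show that either configuration, if it involves enough non-neutral classes, yields a feasible partition of cost less than $1$.

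**Proof of Theorem 9** Fix a contraction $G'$ and a set $S$ with $d(S)\le B$. Root the $\mu$-class tree of $G'[S]$. For a node $x$ other than the root, let $D_x$ be the union of the classes in its subtree. Then $d_S(D_x)<\mu$.

Call a set $R\subseteq S$ *cheap* if it avoids the root class and can be divided into nonempty sets $V_1,\dots,V_{k-1}$ with $\gamma(V_i)=r_i$ such that $(V_1,\dots,V_{k-1},S\setminus R)$ has cost less than $e\mu$ in $G'[S]$.

Fix an integer $L>B/(1-e\mu)$. There cannot be $L$ disjoint cheap sets. Otherwise, one of them, say $R$, sends weight at most $B/L$ out of $S$. Taking $V_k=V(G')\setminus R$ and undoing the contractions then gives a feasible partition of $G$ of cost less than $e\mu+B/L<1$.

In each setting, we choose an integer $M$ and prove the theorem with $N=M^2$. Suppose that more than $M^2$ classes are not neutral. Then $M$ non-neutral nodes other than the root form a chain or an antichain in the ancestor order. We derive a contradiction by constructing $L$ disjoint cheap sets.

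*Setting (A).* Let $M=|\Gamma|eL$. Among the $M$ corresponding sets $D_x$, some $eL$ have the same residue.

If these sets are disjoint, form $L$ groups of $m(k-1)$ sets. Within each group, form $k-1$ parts, each a union of $m$ sets. Each part has residue zero, and the cost within $G'[S]$ is less than $m(k-1)\mu\le e\mu$.

If the sets are nested, form $L$ groups of $k$ consecutive sets. Within each group, take the $k-1$ successive differences as parts. They are nonempty and have residue zero. Every edge of $G'[S]$ between different parts, including the remainder of $S$, leaves one of the $k$ sets. So the cost is less than $k\mu\le e\mu$.

In both cases, we obtain $L$ disjoint cheap sets.

*Setting (B).* Let $e_0=\max\{2,p-1\}$, $L'=(k-1)L$, and $M=2p^3L'$. Call a subset of $S$ that avoids the root class a *reservoir* if, for every nonzero $g\in\mathbb Z_p$, it contains a set $X$ with $\gamma(X)=g$ and $d_S(X)<e_0\mu$. The union of $k-1$ disjoint reservoirs contains a cheap set. Hence there cannot be $L'$ disjoint reservoirs. We obtain reservoirs in two ways.

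- (a) The union of $p$ disjoint sets $D_x$ with the same nonzero residue is a reservoir. As $p$ is prime, every nonzero residue is attained by a union of at most $p-1$ of these sets.
- (b) If $A_1\supset\dots\supset A_{2p}$ are sets of the form $D_x$ whose residues alternate between two different values, then $A_1\setminus A_{2p}$ is a reservoir. The successive differences have cut value less than $2\mu$ in $G'[S]$, and their residues alternate between $g$ and $-g$ for some $g\ne0$. Every nonzero residue equals $\pm cg$ with $1\le c\le\lfloor p/2\rfloor$, and $2\lfloor p/2\rfloor=e_0$.

By (a) and the pigeonhole principle,
$$\text{every family of disjoint sets } D_x \text{ with nonzero residues has size less than } p^2L'. \tag{1}$$
Moreover, the residue of the class at a non-root node $y$ equals
$$\gamma(D_y)-\sum_{x\text{ child of }y}\gamma(D_x). \tag{2}$$
If $y$ is not neutral, then $y$ or one of its children therefore has a subtree with nonzero residue. By (1), our $M$ nodes cannot form an antichain.

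So they form a chain $y_1,\dots,y_M$, listed from the top. For $i<M$, let $y_i'$ be the child of $y_i$ on the path to $y_{i+1}$. If $\gamma(D_{y_i})=\gamma(D_{y_i'})$, then by (2), another child of $y_i$ has a subtree with nonzero residue. These subtrees are disjoint for different $i$. By (1), this happens for fewer than $p^2L'$ indices.

Thus $\gamma(D_{y_i})\ne\gamma(D_{y_i'})$ for at least $M-p^2L'\ge p^3L'$ indices. At least $pL'$ of them share the same ordered pair of residues. Listing $D_{y_i}$ and $D_{y_i'}$ for these indices gives $2pL'$ nested sets with alternating residues. By (b), they yield $L'$ disjoint reservoirs, a contradiction. ∎

## 5 Odd cuts and lower bounds

The lower bounds in Theorems 2 and 3 come from stars. We use that the intersection of two cuts of an $s$–$t$ instance is again a cut of that instance.

**Proof of Theorem 2** Only the lower bound remains. Take a star with unit weights and $n-1$ leaves of label $1$. Let $r=-1$, and label the center so that $\gamma(V)=-2$. Then $r\notin\{0,\gamma(V)\}$. A cut is feasible exactly when the number of leaves on the side without the center is $-1$ modulo $p$. Hence $\mathrm{OPT}=p-1$.

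Let $\ell=p-1+jp$, so that $\ell\le\kappa\cdot\mathrm{OPT}$. Every set of $\ell$ leaves must be a cut of some instance in a $\kappa$-description. If two different such sets belong to the same instance, then so does their intersection. This intersection has value less than $\ell$, so it must be feasible. Its size is therefore one of the $j$ numbers $p-1+ip$ with $0\le i<j$.

By the Ray-Chaudhuri–Wilson theorem [13], a family of equal-sized subsets of an $(n-1)$-element set with at most $j$ different pairwise intersection sizes has at most $\binom{n-1}{j}$ members. The number of instances is thus at least
$$\binom{n-1}{\ell}\Big/\binom{n-1}{j}=\Omega\big(n^{(j+1)(p-1)}\big).\qquad∎$$

**Proof of Theorem 3** Only tightness remains. Take the same star with modulus $m$ and $r=0$, and label the center so that $\gamma(V)=0$. Then $\mathrm{OPT}=m$. Every set of $\lfloor\kappa m\rfloor$ leaves has value at most $\kappa\cdot\mathrm{OPT}$, and it is feasible if $\kappa$ is an integer. ∎

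**Proof of Theorem 1** *Part 1.* Theorem 2 gives the lower bound for all primes and the upper bound for odd primes. For $m=2$, we have $r=1$, and the set $T$ of vertices with label $1$ has even size.

By the Edmonds–Johnson theorem [3], a nonnegative edge vector with value at least $1$ on every $T$-odd cut dominates a convex combination of $T$-joins. Apply this to $w/\mathrm{OPT}$, and let $J$ be a $T$-join with positive coefficient. Every $T$-odd cut meets every $T$-join, so each optimal cut meets $J$ in exactly one edge.

The set $J$ contains edge-disjoint paths that pair up $T$. Each optimal cut therefore separates exactly one of these pairs. For each pair and each way of naming its vertices $s$ and $t$, contract each of the other pairs. This gives $|T|$ instances whose cuts are all feasible and include all optimal solutions.

*Part 2.* Each cut is the only cut of the instance obtained by contracting both of its sides. So Theorem 3 gives the upper bound. For the lower bound, take the star from the proof of Theorem 3. Two different sets of $m$ leaves cannot be cuts of the same instance in a $1$-description, because their intersection would be a cut of that instance of value less than $\mathrm{OPT}$. Hence $\binom{n-1}{m}$ instances are needed.

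*Part 3.* One instance per optimal cut gives the upper bound $2^n$. For the lower bound, we relabel the example in [11, Fig. 1]. Write $m=m_1m_2$ with $m_1,m_2\ge2$. Take vertices $u$ and $v$ with labels $1$ and $-1$, and join both by unit edges to $\ell=n-2$ middle vertices of label $m_1$. Let $r=1$.

Reducing modulo $m_1$ shows that $r\notin\{0,\gamma(V)\}$ and that every feasible cut separates $u$ from $v$. All cuts separating $u$ from $v$ have value $\ell$. For a set $I$ of middle vertices, $\{u\}\cup I$ is feasible exactly when $m_2$ divides $|I|$. This gives $\Omega(2^\ell)$ optimal cuts.

Consider an instance in a $1$-description that contains one of these cuts. Call a vertex of the instance *free* if it differs from $s$ and $t$ and represents neither $u$ nor $v$. Moving a free vertex across the cut preserves the value $\ell$, so it must preserve feasibility. Each free vertex therefore represents a multiple of $m_2$ middle vertices, and there are at most $\ell/2$ free vertices. The instance thus contains at most $2^{\ell/2}$ cuts of the form $\{u\}\cup I$, and $\Omega(2^{\ell/2})$ instances are needed. ∎
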